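# Certified Levels in Stochastic Convex Optimization: A Sample–Query Trade-off between $d^{1/3}$ and $d^{1/2}$

Claude

*Autonomous unpublished manuscript*

***Abstract*—Level adjustment for the Polyak stepsize relies on lower bounds on the optimal loss. We determine how much data such a bound costs. A method draws independent convex $G$-Lipschitz losses on $\mathbb R^d$ and may evaluate each loss and its subgradient at $Q$ points. It must certify, at constant confidence, that its output is $\varepsilon$-optimal for the expected loss. It knows $G$, and its certificate must be valid however far away the minimizer is. Suppose that the $\varepsilon$-optimal points happen to lie within distance $R$ of the start, and that $\kappa=GR/\varepsilon\ge10^3$. We prove that the optimal worst-case number of samples is**

$$\kappa^2+\kappa\,d^{1/3}+\kappa\sqrt{d/\ln(2Q)},$$

**up to factors polylogarithmic in $\kappa d$, for every $d$ and every $1\le Q\le\infty$. Finding an $\varepsilon$-optimal point takes about $\kappa^2$ samples in any dimension. Certifying it costs a further $\kappa d^{1/3}$ samples even with unlimited computation, and a further $\kappa d^{1/2}$ samples with polynomially many queries. The latter bound is attained by a one-pass method with nearly linear memory that does not know $R$. The lower bounds hold for smooth losses and use no hardness assumption.**

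***Note to Practitioners*—The usual finite-sample guarantees on the remaining optimality gap require a bound on the size of the best model or on the curvature of the loss. For convex losses with a known gradient bound, this paper gives a stopping test that requires neither. The test runs a stochastic subgradient method, periodically doubles its accumulated gradient, and checks that the result stays bounded. When the sample size needed for training exceeds the number of parameters, the worst-case overhead is polylogarithmic. Otherwise, some extra data is unavoidable. The results are theoretical, and the constants have not been tuned.**

***Index Terms*—Level adjustment, stochastic convex optimization, stopping rule, sample complexity, oracle complexity.**

## I. Introduction

We study the learning problem

$$f^\star=\inf_{x\in\mathbb R^d}f(x),\qquad f(x)=\mathbb E F(x),\tag{1}$$

where $F:\mathbb R^d\to\mathbb R$ is a random convex $G$-Lipschitz loss and $F(0)$ is integrable. An *instance* is a distribution of such losses. A finite sum with uniformly sampled components is one example. Each loss has a measurable subgradient selection $\nabla F$, and we write $\nabla f=\mathbb E\nabla F$. Norms are Euclidean unless marked, and the starting point is the origin.

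A *level* is a number claimed to be at most $f^\star$. Certifying that $\hat x$ is $\varepsilon$-optimal amounts to certifying the level $f(\hat x)-\varepsilon$. We ask how many samples this takes when nothing is known about the location of the minimizer.

### A. Background and literature review

**Levels for the Polyak stepsize.** The Polyak stepsize [1] uses $f^\star$. This value can be replaced by a supplied lower bound [2], or avoided if an explicit dual problem is available [3]. Liu et al. [4] generate lower bounds during the run. Their Polyak Stepsize Violation Detector (PSVD) raises the level when a system of subgradient inequalities becomes infeasible.

Our starting point is AccSPS, by Qin, Liu, Bragin and Yu [5], which brings this detector to machine learning. Its inequalities remain valid because they use snapshots of the entire dataset. No rate is given for the level. This suggests two questions: can a level be certified from samples alone, and how fast?

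**Certificates with prior knowledge.** Accuracy certificates minimize an averaged linear model over a known bounded set [6], [7]. Sample average approximation gives asymptotic confidence bounds on $f^\star$ [8]. Finite-sample bounds are available on domains of known size [9], [10], and stopping rules are available given a strong convexity constant [11]. The last three works are the closest to ours in purpose. With a trusted radius $R$, order $(GR/\varepsilon)^2$ samples suffice in every dimension [9].

**Methods without prior knowledge.** Parameter-free stochastic methods reach accuracy $\varepsilon$ with nearly this many samples without knowing $R$ [12]. Their error bounds contain the unknown distance, so they do not say when to stop. Deterministic parameter-free methods can stop on the gradient norm [13] or use certificates indexed by a trial growth constant [14]. Neither bounds the optimality gap unconditionally.

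**Sources of our techniques.** The upper bounds draw on dual averaging [15], the random start of the power method [16], von Neumann's algorithm [17], and empirical Bernstein martingales [18]. The lower bounds draw on rare contamination [19], the wall function of Bubeck et al. [20], Feldman's losses indexed by random subsets of a packing [21], and restricted isometries [22]. A factor of the form $\sqrt{d/\ln Q}$ also governs oracle approximation of the radii of convex bodies [23].

### B. Main contributions

We determine the sample complexity of certification for every query budget, up to logarithmic factors. Table I summarizes the result. We know of no earlier work that identifies either exponent of $d$ for this problem, or the gap between them.

**TABLE I.** Worst-case samples, up to logarithms, for $G$-Lipschitz convex losses whose $\varepsilon$-optimal set lies in a ball of radius $R$, with $\kappa=GR/\varepsilon\ge10^3$

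| Task | Samples |
|---|---|
| Optimize without a certificate [12] | $\kappa^2$ |
| Certify, trusting $R$ [9] | $\kappa^2$ |
| Certify, unlimited queries (this paper) | $\kappa^2+\kappa d^{1/3}$ |
| Certify, $e^m$ queries per sample, $1\le m\le d^{1/3}$ (this paper) | $\kappa^2+\kappa\sqrt{d/m}$ |
| Certify, one or polynomially many queries per sample (this paper) | $\kappa^2+\kappa\sqrt d$ |

- In Section II, we construct two level tests. One queries each sample once. The other trades queries for samples, and we make no claim about its running time.
- In Section III, we state the resulting upper bound and matching lower bounds for all randomized methods.
- In Section IV, we explain why exact infeasibility tests do not solve the problem. In particular, the unconstrained PSVD may never fire.

## II. Level certification from samples

A method draws independent copies $F_1,F_2,\dots$ of $F$. A query $(j,x)$ returns $F_j(x)$ and $\nabla F_j(x)$. Queries may be adaptive, and each sample may receive at most $Q$ of them. When $Q=\infty$, the method may inspect the whole function $F_j$.

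**Definition II.1.** Fix $d$, $G$ and $\varepsilon$. A method is *$\delta$-reliable* if, on every instance, the probability that it stops and outputs a point $\hat x$ with $f(\hat x)-f^\star>\varepsilon$ is at most $\delta$. The class $\mathcal F_R$ consists of the instances with $f^\star>-\infty$ and

$$\{x:f(x)\le f^\star+\varepsilon\}\subseteq\{x:\|x\|\le R\}.$$

Reliability is required on all instances, while cost is measured on $\mathcal F_R$. An instance in $\mathcal F_R$ has a minimizer $x^\star$. The ball of radius $\varepsilon/G$ about $x^\star$ is $\varepsilon$-optimal, so $\kappa=GR/\varepsilon\ge1$.

### A. Stages and candidate solutions

The method tries guesses $K=2,4,8,\dots$ of $\kappa$. For each guess, set

$$\rho=K\varepsilon/G,\qquad \Lambda=C_1\ln(2dK/\delta).$$

If $\ln Q<\Lambda$, set $m=1$. Otherwise set $m=\lfloor\min\{d^{1/3},(\ln Q)/4\}\rfloor$. Let $k$ be the smallest power of two with

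$$k\ge C_0\Lambda^3\big(K^2+K\sqrt{d/m}\big).\tag{2}$$

Here $C_0$ is a large absolute constant. The absolute constant $C_1$ is chosen afterwards, so that

$$\Lambda\ge100,\qquad dkK/\delta\le e^{\Lambda/10}.\tag{3}$$

The stage begins with $k$ projected stochastic subgradient steps on the ball $\|x\|\le\rho$. They start at the origin and use stepsize $\rho/(G\sqrt k)$. Denote the query points by $y_1,\dots,y_k$. Their average $\bar x$ is the candidate.

### B. The doubling test

This test is used when $\ln Q<\Lambda$. Put

$$s=G\sqrt k,\qquad Z=\frac{k\varepsilon}{8\rho},\qquad H=\log_2k,\qquad I=\lceil100\Lambda\rceil.$$

The test performs $I$ runs. Run $i$ starts from $z=z^{(i)}\sim\mathcal N(0,16\Sigma_i)$, where

$$\Sigma_i=G^2\,\mathrm{Id}+\sum gg^\top\tag{4}$$

and the sum is over all subgradients seen in earlier runs. A run has $H$ epochs. An epoch repeats the step

$$x=\frac{\rho z}{\sqrt{\|z\|^2+s^2}},\qquad g=\nabla F(x),\qquad z\leftarrow z-g\tag{5}$$

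$k$ times, each time with a fresh sample, and then replaces $z$ by $2z$. The test accepts if $\|z\|\le Z$ at the start of every run and after every doubling.

If the minimizer is well inside the ball, each epoch pulls $z$ back. If a much better point lies outside, nothing pulls $z$ back in that direction, and doubling amplifies the random start. Sampling noise could cancel the random start. By (4), however, such noise enlarges all later starts in the same direction, so it can succeed only a few times.

The matrix $\Sigma_i$ is never stored. Each $z^{(i)}$ is initialized as $4G$ times a standard Gaussian vector. Whenever an earlier run sees $g$, we add $4g$ times a new standard Gaussian scalar to $z^{(i)}$. This takes $O(d\Lambda)$ memory and $O(d\Lambda)$ operations per sample.

### C. The bundle test

This test is used when $\ln Q\ge\Lambda$. It draws $2k$ fresh samples and splits them into two groups of size $k$. Each $F_j$ is queried at $\bar x$ and at an independent uniform choice from $y_1,\dots,y_k$. Let $a_j$ be the subgradient returned by the second query.

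**Probes.** Further queries are guided by two kinds of vectors.

1. Let $S$ be a $k\times k$ Hadamard matrix whose first row is all ones. For each group, form $h_i=\sum_jS_{ij}a_j$ for $i=1,\dots,k$, summing over that group. The probes $\pm28\sqrt\Lambda\,h_i$ are assigned to the *other* group.
2. Split the coordinates into $\lceil d/m\rceil$ blocks of size at most $m$. In each block, take a $1/2$-net of the unit sphere with at most $5^m$ points. For every net point $v$, the probe $112\Lambda G\sqrt{\lceil d/m\rceil}\,v$ is assigned to the first group.

**Sweeps.** Put $r=\varepsilon/(4\rho)$. For each probe, initialize $z$ at the probe and visit the samples of its group in order, stopping if $\|z\|\le G$. At sample $j$, write $\hat z=z/\|z\|$ and compute

$$b=\nabla F_j(\bar x+\rho\hat z)-a_j,\qquad \pi=\langle b,\hat z\rangle,\qquad\theta=\min\Big\{1,\frac{r\|z\|}{4G^2}\Big\}.\tag{6}$$

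If $\pi\ge r$, replace $z$ by $z-\theta b$.

**Decision.** Let $M_j(u)$ be the maximum of all queried tangent planes of $F_j$, evaluated at $\bar x+u$, minus $F_j(\bar x)$. The test accepts if, for every $u\in\mathbb R^d$,

$$\sum_{j=1}^{2k}M_j(u)+2k\varepsilon\ \ge\ 3\Big(\Lambda\sum_{j=1}^{2k}M_j(u)^2\Big)^{1/2}+4\Lambda G\|u\|.\tag{7}$$

Like the PSVD, this test asks whether any point could still lie below the level. The right-hand side accounts for the data that have not been seen.

**Theorem II.2.** *Consider the stage with guess $K$, using either test.*

1. *On every instance, the probability that the test accepts while $f(\bar x)-f^\star>\varepsilon$ is at most $\delta/K$.*
2. *If the instance belongs to $\mathcal F_R$ and $\rho\ge4R$, the test accepts with probability at least $1-\delta/K$.*

The proof is in Sections A-A to A-C of the Appendix.

### D. The complete algorithm

**Algorithm 1** Certified stochastic minimization

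```
Input: d, G, ε, δ, Q
for K = 2, 4, 8, ... do
    compute ρ, Λ, m, k and the candidate x̄      (Section II-A)
    if ln Q < Λ then run the doubling test        (Section II-B)
    else run the bundle test                      (Section II-C)
    if the test accepts then return x̄
end for
```

## III. Complexity analysis

Throughout, $c$ and $C$ denote positive absolute constants. A term with $\ln Q$ in its denominator is zero when $Q=\infty$.

**Theorem III.1 (upper bound).** *Let $0<\delta\le1/2$ and $1\le Q\le\infty$. Algorithm 1 is $\delta$-reliable and makes at most $Q$ queries per sample. On every instance in $\mathcal F_R$, with probability at least $1-\delta$, it stops after at most*

$$C\ln^6\!\Big(\frac{2d\kappa}{\delta}\Big)\Big(\kappa^2+\kappa d^{1/3}+\kappa\sqrt{\frac d{\ln(2Q)}}\Big)\tag{8}$$

*samples.*

The proof is in Section A-D. The next theorem shows that all three terms are necessary.

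**Theorem III.2 (lower bound).** *Let $\kappa\ge10^3$. Consider a $1/10$-reliable method that makes at most $Q$ queries per sample. Suppose that on every instance in $\mathcal F_R$ it stops within $N$ samples with probability at least $9/10$. Then*

$$N\ge c\Big(\kappa^2+\kappa d^{1/3}+\kappa\sqrt{\frac d{\ln(2\kappa dQ)}}\Big).\tag{9}$$

*The method may depend on $R$. The bound remains true if both requirements are imposed only on instances with coercive $f$ whose losses have $(24G/R)$-Lipschitz gradients.*

The proof is in Section A-E. Since $\ln(2\kappa dQ)\le C\ln(2\kappa d)\ln(2Q)$, the two theorems give the main result.

**Corollary III.3.** *For $\kappa\ge10^3$, $d\ge1$ and $1\le Q\le\infty$, the least $N$ attainable in the setting of Theorem III.2 is*

$$\kappa^2+\kappa d^{1/3}+\kappa\sqrt{d/\ln(2Q)},$$

*up to factors polylogarithmic in $\kappa d$.*

For fixed $\kappa$, polynomially many queries per sample are therefore no better than one, up to logarithms. For $1/3<\beta<1/2$, certifying with $d^\beta$ samples is possible, but it takes $\exp(d^{1-2\beta+o(1)})$ queries.

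Theorem III.1 also gives a rate for levels. Run Algorithm 1 with $Q=1$, accuracy $\varepsilon_i=2^{-i}\varepsilon$ and error probability $2^{-i}\delta$, for $i=1,2,\dots$, and call the outputs $\hat x_i$. With probability at least $1-\delta$, all levels $f(\hat x_i)-\varepsilon_i$ are valid simultaneously. On $\mathcal F_R$, summing (8) shows that the certified gap after $N$ samples decreases, with high probability and up to logarithms, as

$$GR\big(N^{-1/2}+\sqrt d\,N^{-1}\big).$$

A numerical value for a level additionally requires evaluating or estimating $f$ at the single point $\hat x_i$.

## IV. Exact infeasibility tests: illustrative examples

**The detector may never fire.** Take a single loss on $\mathbb R^2$,

$$f(x)=1+|x_1|+\tfrac14\Big(\sqrt{1+x_2^2}-1\Big),\qquad f^\star=1,$$

and choose the subgradient $1$ for $|\cdot|$ at zero. Run the Polyak method from $(1,1)$ with level $0$, scaling $\gamma\le1$, and any stepsize cap.

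Every subgradient used has norm at least one. While $0<x_2\le1$, the stepsize therefore satisfies $\eta\le|x_1|+9/8$. By induction, $|x_1|\le9/8$ and $\eta\le9/4$, and each step multiplies $x_2$ by a factor in $[7/16,1]$. Thus every subgradient has a positive second coordinate.

Every finite PSVD system consists of inequalities $\langle g,x\rangle\le\text{constant}$ for these subgradients. It is satisfied by $x=(0,-t)$ for large $t$. The level remains $0$ forever.

This contradicts the unconstrained case of [5, Lemma III.5] and of Lemma 2.5 in the arXiv version of [4]. The proof in [4] passes from feasibility of every finite system to a solution common to all of them. That step can fail without compactness.

**A detector fed with sampled cuts may fire too early.** Suppose that every loss sampled so far equals $\varepsilon\|x\|/R$. Two cuts at opposite points then show that the origin minimizes this loss exactly. Yet the loss could be almost flat along a hidden direction, with slope of order $\varepsilon/(R\sqrt d)$ up to logarithms. A rare loss that decreases along that direction would move the minimizer far away. Ruling this out takes about $\kappa\sqrt d$ samples.

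Unlimited queries reveal the flat directions of each sampled loss. They cannot reveal whether a direction that is flat in all the samples is also flat in the population. This remaining uncertainty produces the term $\kappa d^{1/3}$.

## V. Conclusion

For Lipschitz convex losses, levels can be certified from samples without a bound on the solution. We have determined the worst-case cost up to logarithms. The dimension enters as $d^{1/3}$ with unlimited queries and as $d^{1/2}$ with polynomially many, with an explicit trade-off in between. Our bound on the stopping time requires a bounded $\varepsilon$-optimal set. The exact logarithmic factors and the practical performance of the doubling test remain open.

## Appendix A: Proofs of Main Theorems

We use two standard inequalities. First,

$$e^{y-y^2}\le1+y\qquad(y\ge-1/2).\tag{10}$$

Second, if $D_1,\dots,D_n$ are martingale differences in a Euclidean space with $\|D_t\|\le b$, then [24, Theorem 3.5]

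$$\mathbb P\Big(\max_{t\le n}\|D_1+\dots+D_t\|>b\sqrt{2n\Lambda}\Big)\le2e^{-\Lambda}.\tag{11}$$

By (3), it suffices to bound each failure probability in Theorem II.2 by $e^{-\Lambda/2}$.

### A. The candidate

Define

$$\bar\ell(x)=\frac1k\sum_{t=1}^k\big[f(y_t)+\langle\nabla f(y_t),x-y_t\rangle\big],\qquad\omega=7G\rho\sqrt{\Lambda/k}.$$

The affine function $\bar\ell$ lies below $f$. Let $\bar a$ be its slope. By (2), $\omega\le\varepsilon/12$.

**Lemma A.1.** *With probability at least $1-4e^{-\Lambda}$, we have $\bar\ell(x)\ge f(\bar x)-\omega$ whenever $\|x\|\le\rho$. If the instance is in $\mathcal F_R$ and $\rho\ge4R$, this event implies*

$$f(\bar x)\le f^\star+\omega,\qquad\|\bar x\|\le R,\qquad\|\bar a\|\le2\omega/\rho.\tag{12}$$

*Proof.* Let $g_t$ be the sampled subgradients. The usual regret bound gives $\sum_t\langle g_t,y_t-x\rangle\le G\rho\sqrt k$ on the ball. Apply (11) to $\sum_t\langle\nabla f(y_t)-g_t,y_t\rangle$ and to $\sum_t(\nabla f(y_t)-g_t)$. Then, simultaneously on the ball,

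$$\sum_t\langle\nabla f(y_t),y_t-x\rangle\le G\rho\sqrt k+4G\rho\sqrt{2k\Lambda}\le k\omega.$$

Jensen's inequality gives the first claim.

Taking $x=x^\star$ yields $f(\bar x)\le f^\star+\omega$, and hence $\|\bar x\|\le R$. The ball of radius $\rho/2$ about $\bar x$ then lies in the original ball. Since $\bar\ell(\bar x)\le f(\bar x)$, we obtain $\|\bar a\|\rho/2\le\omega$. □

### B. Proof of Theorem II.2 for the doubling test

For the analysis, complete all runs even if a check fails. The function $\psi(z)=\sqrt{\|z\|^2+s^2}$ has a $(1/s)$-Lipschitz gradient, and (5) queries $x_t=\rho\nabla\psi(z_t)$. Within an epoch, therefore,

$$\psi(z_{t+1})\le\psi(z_t)-\frac{\langle g_t,x_t\rangle}\rho+\frac{G^2}{2s}.\tag{13}$$

The last term sums to $s/2$ over an epoch.

*Part 1.* Let $f_\rho=\min_{\|x\|\le\rho}f(x)$. If $f^\star\ge f_\rho-\varepsilon/2$, the candidate is $\varepsilon$-optimal on the event of Lemma A.1, and we are done. Otherwise, fix a deterministic point $y$ with $f(y)\le f_\rho-\varepsilon/2$, and set $v=y/\|y\|$.

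Consider an epoch that starts with $\|z\|\le Z$. Sum (13), using $s\le\psi(z)\le\|z\|+s$, to get

$$\sum_t\langle g_t,x_t\rangle\le\rho(Z+s/2).$$

By (11) and (2), except with probability $2e^{-\Lambda}$,

$$\sum_t\langle\nabla f(x_t),x_t\rangle\le k\varepsilon/8+4G\rho\sqrt{k\Lambda}\le k\varepsilon/2.$$

Convexity gives $\langle\nabla f(x_t),y\rangle\le\langle\nabla f(x_t),x_t\rangle-\varepsilon/2$. Hence

$$\sum_{t\in\text{epoch}}\langle\nabla f(x_t),v\rangle\le0.\tag{14}$$

Let $\mathcal A$ be the event that the test accepts and (14) holds in every epoch. It remains to bound $\mathbb P(\mathcal A)$.

Put $\sigma_i^2=v^\top\Sigma_iv\ge G^2$. Number the epochs of run $i$ by $e=0,\dots,H-1$, and give each step of epoch $e$ the weight $w_t=2^{-e}$. Define

$$Y_t=\frac{w_t\langle g_t,v\rangle}{2\sigma_i},\qquad U_i=\sum_{t\in\text{run }i}\big(Y_t-\mathbb E_tY_t-Y_t^2\big),$$

where $\mathbb E_t$ conditions on everything before sample $t$. Since $|Y_t|\le1/2$, (10) gives $\mathbb Ee^{U_i}\le1$, conditionally on the earlier runs and on $z^{(i)}$.

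Call run $i$ *informative* if $\langle z^{(i)},v\rangle\ge4\sigma_i$ and $U_i<1$. Given the earlier runs, this has probability at least

$$\mathbb P(\mathcal N(0,1)\ge1)\,(1-e^{-1})>1/10.$$

By the Chernoff bound, at least $5\Lambda$ runs are informative, except with probability $e^{-\Lambda}$.

On $\mathcal A$, the final check of run $i$ gives

$$\Big\|z^{(i)}-\sum_tw_tg_t\Big\|\le2^{-H}Z=\frac{\varepsilon}{8\rho}\le G\le\sigma_i.$$

If the run is informative, it follows that $\sum_tY_t\ge3/2$. By (14), $\sum_t\mathbb E_tY_t\le0$. Thus $U_i<1$ forces $\sum_tY_t^2>1/2$, and (4) gives

$$\sigma_{i+1}^2>3\sigma_i^2.$$

The sequence $\sigma_i^2$ is nondecreasing and stays between $G^2$ and $G^2(1+IHk)$. So on $\mathcal A$ at most $\log_3(1+IHk)\le\Lambda$ runs are informative. Therefore $\mathbb P(\mathcal A)\le e^{-\Lambda}$, and the test accepts with probability at most $(2IH+1)e^{-\Lambda}\le e^{-\Lambda/2}$.

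*Part 2.* We have $\operatorname{tr}\Sigma_i\le G^2(d+IHk)$ and $IH\le101\Lambda^2$. By Gaussian concentration and (2) with $m=1$, except with probability $e^{-\Lambda}$,

$$\|z^{(i)}\|\le4(1+\sqrt{2\Lambda})\,G\sqrt{d+IHk}\le\frac{kG}{8K}=Z.$$

Now consider an epoch that starts with $\|z\|\le Z$. Define

$$\Phi(z)=\psi(z)-\langle x^\star,z\rangle/\rho.$$

Since $\|x^\star\|\le\rho/4$, we have $\frac34\psi\le\Phi\le\frac54\psi$. The martingale differences $\langle\nabla f(x_t)-g_t,x_t-x^\star\rangle/\rho$ are bounded by $3G$. By (11) and (13), except with probability $2e^{-\Lambda}$, all times $t_1\le t_2$ in the epoch satisfy

$$\Phi(z_{t_2})\le\Phi(z_{t_1})-\frac1\rho\sum_{t_1\le t<t_2}\big(f(x_t)-f^\star\big)+9G\sqrt{k\Lambda}.\tag{15}$$

Whenever $\|z_t\|\ge s$, we have $\|x_t\|\ge\rho/\sqrt2>R$, so $f(x_t)-f^\star>\varepsilon$. If this held at all $k$ steps, (15) and (2) would give

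$$0\le\tfrac54(Z+s)-8Z+9G\sqrt{k\Lambda}<0.$$

Hence $\|z_t\|<s$ at some step, and there $\Phi(z_t)\le2s$. Apply (15) from that step to the end of the epoch. Just before doubling,

$$\|z\|\le\tfrac43\big(2s+9G\sqrt{k\Lambda}\big)\le Z/2.$$

The next check therefore passes. By induction, the total failure probability is at most $(I+2IH)e^{-\Lambda}\le e^{-\Lambda/2}$. □

### C. Proof of Theorem II.2 for the bundle test

Condition on $y_1,\dots,y_k$, and write $X_j(u)=F_j(\bar x+u)-F_j(\bar x)$. The model $M_j$ includes the tangent plane at $\bar x$, so

$$-G\|u\|\le M_j(u)\le X_j(u)\le G\|u\|.\tag{16}$$

*Part 1.* Suppose that $f(\bar x)-f^\star>\varepsilon$. Fix $u\ne0$ with $\mathbb EX_j(u)\le-\varepsilon$, and put $V=\sum_jM_j(u)^2$. Let

$$\lambda^\star=\min\big\{1/(2G\|u\|),\sqrt{\Lambda/V}\big\}.$$

Since $V\le2kG^2\|u\|^2$, one of the numbers $2^{-i}/(G\|u\|)$, $i=1,\dots,2k$, lies in $[\lambda^\star/2,\lambda^\star]$. Call it $\lambda$. It satisfies

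$$\lambda V+\Lambda/\lambda\le3\sqrt{\Lambda V}+4\Lambda G\|u\|.$$

The function $y-y^2$ increases on $[-1/2,1/2]$. Hence (7) and (16) imply

$$\sum_j\big(\lambda X_j(u)-\lambda^2X_j(u)^2+\lambda\varepsilon\big)\ge\Lambda.$$

For each fixed $\lambda$ in the grid, the exponential of the left side has mean at most one, by (10) and independence. The test therefore accepts with probability at most $2ke^{-\Lambda}\le e^{-\Lambda/2}$.

*Part 2.* Assume the event of Lemma A.1. The second query to sample $j$ contributes to $M_j$ a plane

$$\ell_j(u)=\langle a_j,u\rangle-e_j,\qquad0\le e_j\le4G\rho.$$

Here $\mathbb Ea_j=\bar a$ and $\mathbb Ee_j=f(\bar x)-\bar\ell(\bar x)\le\omega$. Put $p_j=M_j-\ell_j\ge0$. The following lemma is the source of the exponent $1/3$: its failure probability decays with $k/K$ rather than $k/K^2$.

**Lemma A.2.** *Let a probe $z_0$ be independent of the samples in its group, with $\|z_0\|\le kr/4$. With probability at least $1-e^{-k/(32K)}$,*

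$$\sum_{j\in\mathrm{group}}p_j(u)\ge\langle z_0,u\rangle-G\|u\|-k\varepsilon/8\qquad\text{for all }u.\tag{17}$$

*Proof.* The claim is immediate if $\|z_0\|\le G$, so assume otherwise. At an update in (6), we have $\pi\ge r$ and $\|b\|\le2G$. Thus

$$\|z-\theta b\|\le\|z\|-\theta\pi+\frac{2\theta^2G^2}{\|z\|}\le\|z\|-\frac{\theta\pi}2.\tag{18}$$

The new tangent plane is at least $\ell_j$ at $u=\rho\hat z$, and the slopes of the two planes differ by $b$. Hence $p_j(u)\ge\langle b,u\rangle-\rho\pi$. Since $p_j\ge0$ and $\theta\le1$, also

$$p_j(u)\ge\theta\big(\langle b,u\rangle-\rho\pi\big).$$

Sum over the updates. By (18), $\sum\theta\pi\le2\|z_0\|$, so

$$\sum_jp_j(u)\ge\langle z_0-z_{\rm end},u\rangle-2\rho\|z_0\|.$$

This gives (17) provided that $\|z_{\rm end}\|\le G$.

To show that the sweep gets this far, note that $\|\bar x+\rho\hat z\|>R$. By convexity and (12), at each visited sample

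$$\mathbb E[\pi\mid\text{past}]\ge\frac{f(\bar x+\rho\hat z)-f(\bar x)}\rho-\|\bar a\|\ge\frac{\varepsilon-3\omega}\rho\ge3r.$$

Let $\pi'=\pi\mathbf 1\{\pi\ge r\}$, and set $\pi'=2r$ once the sweep has stopped. Then $\pi'\in[0,2G]$, and its conditional mean is at least $2r$. Convexity of the exponential gives

$$\mathbb E\big[e^{-\pi'/(2G)}\mid\text{past}\big]\le e^{-(1-1/e)r/G}.$$

By Markov's inequality, $\sum\pi'>kr$ except with probability $e^{-kr/(8G)}=e^{-k/(32K)}$.

The function $\Psi(t)=t+(4G^2/r)\ln(t/G)$ is increasing and concave, and $\Psi'(\|z\|)\ge1/\theta$. By (18), each visited sample decreases $\Psi(\|z\|)$ by at least $\pi'/2$. Initially, by (2) and (3),

$$\Psi(\|z_0\|)\le kr/4+(4G^2/r)\ln k\le kr/2.$$

Since $\Psi(t)>0$ for $t>G$, the event $\sum\pi'>kr$ forces $\|z_{\rm end}\|\le G$. □

By (11), (12) and (2), except with probability $(4k+2)e^{-\Lambda}$,

$$\mathcal E:=\sum_{j=1}^{2k}e_j\le k\varepsilon,\qquad\|h_i\|\le k\|\bar a\|+2G\sqrt{2k\Lambda}\le17G\sqrt{k\Lambda}$$

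for all $h_i$ of both groups. By (2), every probe then has norm at most $kG/(16K)=kr/4$.

There are at most $4k+d5^m$ probes, and each is independent of the samples in its group. Since $m\le d^{1/3}$, (2) gives $k/K\ge C_0\Lambda^3m$. So (17) holds for all probes, except with further probability $5dk\,e^{-\Lambda}$. Including Lemma A.1, all failure probabilities sum to at most $e^{-\Lambda/2}$.

It remains to verify (7). Fix $u$ and put $P=\sum_{j=1}^{2k}p_j(u)$. Let $h$ be the maximum of $|\langle h_i,u\rangle|$ over both groups. The first Hadamard row and the identity $S^\top S=k\,\mathrm{Id}$ give

$$\Big|\sum_j\langle a_j,u\rangle\Big|\le2h,\qquad\sum_j\langle a_j,u\rangle^2\le2h^2.\tag{19}$$

Some probe of the first kind has inner product $28\sqrt\Lambda\,h$ with $u$. Some coordinate block of $u$ has norm at least $\|u\|/\sqrt{\lceil d/m\rceil}$, so some probe of the second kind has inner product at least $56\Lambda G\|u\|$. Apply (17) to these two probes and average, using $p_j\ge0$:

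$$P/2\ge7\sqrt\Lambda\,h+13\Lambda G\|u\|-k\varepsilon/16.\tag{20}$$

Next, $|M_j|\le|\langle a_j,u\rangle|+p_j+e_j$. Multiplying by $|M_j|$ and using (16) gives

$$M_j^2\le\langle a_j,u\rangle^2+2G\|u\|(p_j+e_j).$$

By (19) and the arithmetic–geometric mean inequality, the right side of (7) is at most

$$3\sqrt{2\Lambda}\,h+(P+\mathcal E)/2+13\Lambda G\|u\|.$$

The left side is at least $P-\mathcal E-2h+2k\varepsilon$. Now (7) follows from (20), $\mathcal E\le k\varepsilon$, and $2+3\sqrt{2\Lambda}\le7\sqrt\Lambda$. □

### D. Proof of Theorem III.1

Reliability follows by summing $\delta/K$ over $K=2,4,\dots$.

The candidate computation and the doubling test query each sample once. The bundle test queries a sample at most $2+2k+d5^m$ times. When it is used, (3) gives $2+2k+d\le Q^{1/2}$, and the choice of $m$ gives $5^m\le Q^{1/2}$. The query budget is therefore respected.

The first stage with $\rho\ge4R$ has $K\le8\kappa$, and it accepts with probability at least $1-\delta$. A stage uses $O(\Lambda^2k)$ samples. For either choice of $m$,

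$$\sqrt{d/m}\le C\big(d^{1/3}+\sqrt{\Lambda d/\ln(2Q)}\big).$$

Summing over the geometrically increasing values of $K$ gives (8). □

### E. Proof of Theorem III.2

Rescale so that $G=\varepsilon=1$ and $R=\kappa$. Put $\alpha=48/\kappa$, and let $\mathbb B$ be the unit ball. For a closed convex set $A\subseteq\mathbb B$ containing the origin, define

$$W_A(x)=\max_{a\in A}\Big\{\langle a,x\rangle-\frac\kappa{48}\|a\|^2\Big\}.$$

This function is convex, nonnegative and $1$-Lipschitz, and it vanishes at the origin. Its gradient is the maximizer, which is $(24/\kappa)$-Lipschitz in $x$. If $h_A$ is the support function of $A$, then

$$h_A-\kappa/48\le W_A\le h_A.\tag{21}$$

All instances below have the smoothness and coercivity stated in the theorem. We prove the three terms of (9) separately.

**The term $\kappa^2$.** Take $F=8\alpha W_{\mathbb B}+\xi x_1/2$, where $\xi\in\{-1,1\}$ has mean $\pm8\alpha$. The two objectives are $f_\pm=8\alpha(W_{\mathbb B}\pm x_1/2)$. Each has minimum $-2$. By (21), $f_\pm\ge192\|x\|/\kappa-8$, so both instances are in $\mathcal F_R$.

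Since $f_++f_-\ge0$, no point is $1$-optimal for both. The method therefore identifies the sign from $N$ samples with probability at least $0.8$. The Kullback–Leibler divergence per sample is $O(\kappa^{-2})$, and Pinsker's inequality gives $N\ge c\kappa^2$.

For the other two terms, the *transcript* is the record of the method's randomness and observations, cut off before it draws sample $N+1$.

**Lemma A.3.** *Fix an instance in $\mathcal F_R$. Consider also a random instance with $F(0)=0$ whose objective satisfies $f(tv)\le\eta t$ for all $t\ge0$. Here $\eta>0$ is fixed, and the unit vector $v$ may depend on the instance. If the two laws of the transcript are within total variation distance $1/2$, then $N\ge1/(20\eta)$.*

*Proof.* Suppose that $N<1/(20\eta)$. Modify the random instance so that each sample is replaced, with probability $2\eta$, by the loss

$$x\mapsto W_{[0,1]}(T-\langle v,x\rangle)-W_{[0,1]}(T).$$

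This loss is bounded below, so coercivity is preserved. The new objective is $1$-Lipschitz and vanishes at the origin. At $Tv$ it is at most $\eta T-2\eta(T-\kappa/48)$. Choose $T$ so that this value is less than $-\kappa-1$. Then no point of norm at most $\kappa$ is $1$-optimal.

On the fixed instance, the method outputs a point of norm at most $\kappa$ within $N$ samples with probability at least $0.8$. On the modified random instance, it does so with probability at least $0.8-0.5-2\eta N>0.2$. Some realization therefore violates reliability. □

**The query-limited term.** Let the fixed instance be the deterministic loss $\alpha W_{\mathbb B}$, which is in $\mathcal F_R$ by (21). For the random instance, draw $v$ uniformly from the unit sphere once, and use the deterministic loss $\alpha W_A$ with

$$A=\{a\in\mathbb B:\langle a,v\rangle\le\tau\},\qquad\tau=\sqrt{2\ln(2NQ)/d}.$$

Its objective is at most $\alpha\tau t$ at $tv$.

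If $\langle x,v\rangle\le\tau\|x\|$, the maximizer defining $W_{\mathbb B}(x)$ lies in $A$. The two losses then have the same value and gradient at $x$. On the fixed instance, the at most $NQ$ queries are independent of $v$. By the spherical cap bound, the transcripts can be coupled to agree except with probability $NQe^{-d\tau^2/2}=1/2$. Lemma A.3 gives

$$N\ge c\kappa\sqrt{d/\ln(2NQ)}.$$

If $N\le\kappa d$, this yields the last term of (9). If $N>\kappa d$, that term is already below $N$.

**The term $\kappa d^{1/3}$.** We use the following fact, which follows from [22, Lemma 5.1] for random sign matrices and a union bound. There is an absolute constant $C_2$ such that, for integers $n,q\ge1$ with $d\ge C_2q\ln(2n)$, some $d\times n$ matrix $V$ with unit columns $v_1,\dots,v_n$ satisfies

$$\tfrac12\|\lambda\|\le\|V\lambda\|\le2\|\lambda\|\tag{22}$$

for all $\lambda$ with at most $q$ nonzero entries. Choose

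$$n=\lceil e^{\alpha N}\rceil,\qquad q=\Big\lfloor\frac d{C_2(\alpha N+2)}\Big\rfloor.$$

Assume first that $q\ge1$, and put $\tau=1/\sqrt q$. For $B\subseteq\{1,\dots,n\}$, let

$$A(B)=\{a\in\mathbb B:\langle a,v_i\rangle\le\tau\text{ for all }i\in B\}.$$

In the fixed instance, a sample is the zero function with probability $1-\alpha$. Otherwise it is $W_{A(B)}$, for a uniformly random subset $B$.

*Step 1: the fixed instance is in $\mathcal F_R$.* Sort the entries of any $\lambda\in\mathbb R^n$ by decreasing magnitude and split them into blocks of size $q$. The Euclidean norms of all blocks after the first sum to at most $\tau\|\lambda\|_1$. With (22), this gives

$$\|V\lambda\|\le2\|\lambda\|+2\tau\|\lambda\|_1,\qquad\|\lambda\|\le2\|V\lambda\|+5\tau\|\lambda\|_1.\tag{23}$$

By Lagrangian duality,

$$h_{A(B)}(x)=\min\big\{\|x-V\lambda\|+\tau\|\lambda\|_1:\ \lambda\ge0,\ \operatorname{supp}\lambda\subseteq B\big\}.$$

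Let $\lambda$ and $\lambda'$ attain this minimum for $B$ and for its complement $B^c$. Let $J$ be the sum of the two minima. The supports are disjoint, so the second inequality in (23) gives

$$\|\lambda\|\le\|\lambda-\lambda'\|\le5J.$$

The first inequality then gives

$$\|x\|\le\|x-V\lambda\|+2\tau\|\lambda\|_1+2\|\lambda\|\le12J.$$

The sets $B$ and $B^c$ have the same law, so $\mathbb Eh_{A(B)}(x)\ge\|x\|/24$ for every $x$. By (21), $f(x)\ge2\|x\|/\kappa-1$. Since $f^\star=f(0)=0$, the instance is in $\mathcal F_R$.

*Step 2: a common flat direction cannot be detected.* For the random instance, draw $i$ uniformly from $\{1,\dots,n\}$ once, and condition every sampled set $B$ to contain $i$. Then $f(tv_i)\le\alpha\tau t$ for $t\ge0$.

Reveal each sample completely, including its set $B$. Relative to the fixed instance, the likelihood ratio $L_i$ of one sample is $1$ for a zero sample and $2\cdot\mathbf 1\{i\in B\}$ otherwise. Hence $\mathbb EL_iL_{i'}=1$ for $i\ne i'$, and $\mathbb EL_i^2=1+\alpha$. For $N$ samples, the $\chi^2$-divergence of the mixture from the fixed instance is

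$$\frac{(1+\alpha)^N-1}n\le1.$$

The total variation distance is thus at most $1/2$, whatever queries are made.

*Step 3: conclusion.* Lemma A.3 gives $\alpha N\ge\sqrt q/20$. Since $q\ge d/(2C_2(\alpha N+2))$, we obtain

$$(\alpha N+2)^3\ge d/(800C_2).$$

If $q=0$, then $\alpha N+2>d/C_2$, and the same inequality holds. Finally, $N\ge c\kappa^2$ bounds $\alpha N$ below by a positive constant. Therefore $\alpha N\ge c\,d^{1/3}$, that is, $N\ge c\kappa d^{1/3}$. This completes the proof of (9). □
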